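# A short proof of the strong NP-hardness of sparse optimization problems and reverse convex optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Jiang and Hu proved, by a reduction from 3-partition, that linear programming with a sparsity constraint is strongly NP-hard. We give a reduction from vertex cover that is verified in two sentences. It needs neither their integrality argument nor the counting step of the classical reduction from exact cover. Small changes give strong NP-hardness for nonlinear sparsity constraint problems, for the sparsest nonnegative solution of a linear system, and for reverse convex programs. Testing feasibility is strongly NP-hard in general, and strongly NP-complete when the constraints other than sparsity are linear.

**Keywords** Sparsity constraint · Sparse solution · Reverse convex · Vertex cover · Strongly NP-hard

## 1 Introduction

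This note gives shorter proofs of the complexity theorems of Jiang and Hu [7]. The support of $x\in\mathbb R^n$ is the set $\{i: x_i\ne0\}$, and $\|x\|_0$ is its size. For a function $f$, a set $X\subseteq\mathbb R^n$ and an integer $1\le K<n$, the sparsity constraint problem is

$$
\begin{aligned}
\text{(SCP)}\quad \min\ & f(x)\\
\text{s.t. }& x\in X,\quad \|x\|_0\le K.
\end{aligned}
$$

Its uses in finance, statistics and signal processing are surveyed in [16]. The linear case is

$$
\begin{aligned}
\text{(SCLP)}\quad \min\ & c^Tx\\
\text{s.t. }& Ax\le b,\quad \|x\|_0\le K.
\end{aligned}
$$

Bienstock [2] showed that (SCLP) is NP-hard. The main theorem of [7] is that it is strongly NP-hard. The proof there starts from 3-partition, counts nonzero variables by rows and by columns, and excludes fractional solutions by a case analysis.

A second sparse optimization problem asks for the sparsest solution of a linear system:

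$$
\begin{aligned}
\text{(SLS)}\quad \min\ & \|x\|_0\\
\text{s.t. }& Ax=b,\quad x\ge0.
\end{aligned}
$$

Without the sign constraint, its strong NP-hardness goes back to [5, problem MP5], as noted in [17]. The classical reduction starts from exact cover by 3-sets [4,5,11]. It also applies to (SLS) and (SCLP), and it is the simplest earlier proof known to us. Amaldi and Kann [1] proved hardness of approximation for sparse solutions of equations and of inequalities.

The reverse convex problem, in which $f$, $g$ and all $h_i$ are convex, is

$$
\begin{aligned}
\text{(RP)}\quad \min\ & f(x)\\
\text{s.t. }& h_i(x)\le0,\quad i=1,\dots,m,\\
& g(x)\ge0.
\end{aligned}
$$

It is NP-hard [15]. Jiang and Hu obtain strong NP-hardness by expressing the sparsity constraint through the sum of the $K$ largest entries of a nonnegative vector.

In this note we derive all of these strong hardness results from vertex cover. The reductions from 3-partition and exact cover must recover a *partition* from a sparse point, and so must show that the bound on $\|x\|_0$ is tight. We only recover a *cover*, and the support already is one.

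The ingredients are old. Our inequalities form the usual linear relaxation of vertex cover (see [12]). The closest earlier idea is that of Amaldi and Kann [1], who use another covering problem, dominating set, to show the hardness of violating as few linear inequalities as possible. Olshevsky [13] reads a support as a hitting set in a problem of control theory. Our argument is elementary enough that it may be folklore. We claim a simplification of the proofs, not new hardness theorems.

All data below are integers. The decision version of a minimization problem asks whether some feasible point has value at most a given threshold. A problem is *strongly NP-hard* if this question stays NP-hard when all numbers in the input are bounded by a polynomial in the input length [5]. Each of our instances is built in polynomial time and visibly obeys such a bound. Theorems are numbered as in [7].

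## 2 Main results

**Theorem 1** *Problem (SCLP) is strongly NP-hard, even if all entries of $A$, $b$ and $c$ lie in $\{0,-1\}$ and each row of $A$ has two nonzero entries.*

*Proof* Let $G=(V,E)$ be a simple graph with $V=\{1,\dots,n\}$. A *cover* is a set of vertices that contains an end of every edge. Given $G$ and $1\le K<n$, deciding whether there is a cover of size at most $K$ is NP-complete ([8]; see also Remark 1). Consider

$$
\begin{aligned}
\text{(P1)}\quad \min\ & 0\\
\text{s.t. }& x_i+x_j\ge1,\quad ij\in E,\\
& \|x\|_0\le K.
\end{aligned}
$$

If $C$ is a cover of size at most $K$, then its indicator vector is feasible. If $x$ is feasible, then no edge $ij$ has $x_i=x_j=0$, so the support of $x$ is a cover of size at most $K$.

Hence (P1), with threshold $0$, has the same answer as the vertex cover instance. Written in the form $Ax\le b$, it contains only the numbers $0$, $-1$ and $K<n$. □

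*Remark 1* The cited result hides no long argument. Here is Karp's proof [8] of its hardness from the NP-completeness of 3-satisfiability [3]. Given $m\ge1$ clauses of three literals each, take one vertex for each of the $n=3m$ occurrences of a literal. Join two occurrences if they lie in the same clause or negate each other, and put $K=2m$. By complementation, a cover of size at most $K$ exists exactly when there are $m$ pairwise nonadjacent vertices. Such a set is a consistent choice of one literal from each clause, so it exists exactly when the formula is satisfiable.

*Remark 2* For comparison, the classical proof takes the incidence matrix $H$ of a family of triples on $3q$ elements and imposes $Hx=\mathbf 1$, $\|x\|_0\le q$. To reach (SCLP), one shows that

1. an exact cover gives a feasible point;
2. the support of a feasible point covers all elements;
3. at most $q$ triples covering $3q$ elements must be disjoint;
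4. each equation can be split into two inequalities.

The proof of Theorem 1 has only the analogues of steps 1 and 2. It also rests on less. In [5], exact cover by 3-sets is reached through the gadget construction for three-dimensional matching, and 3-partition takes two further numerical reductions. Remark 1 replaces all of this.

*Remark 3* As in the instance of [7], the objective of (P1) is constant on the feasible set. Hardness persists when the feasible set is bounded and a feasible point is known. Minimize one extra variable $w$ subject to $x_i+x_j+w\ge1$ for $ij\in E$, $(x,w)\in[0,1]^{n+1}$ and $\|(x,w)\|_0\le K$. The point $(x,w)=(0,1)$ is feasible. By the proof of Theorem 1, the value $0$ is attained exactly when $G$ has a cover of size at most $K$.

Problem (SCP) contains (SCLP), so it is strongly NP-hard too. Jiang and Hu also treat nonlinear objectives and constraints built from powers of the variables. The next statement allows such powers.

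**Theorem 2** *Problem (SCP) is strongly NP-hard. More precisely, fix integer polynomials $\varphi$ and $\psi$ with $\varphi(0)=\psi(0)=0$ and $\varphi(1)=\psi(1)=1$. Then the following special case, with input $G$ and $K$, is strongly NP-hard:*

$$
\begin{aligned}
\text{(P2)}\quad \min\ & \sum_{i=1}^n\psi(x_i)\\
\text{s.t. }& \varphi(x_i)+\varphi(x_j)\ge1,\quad ij\in E,\\
& x\in[0,1]^n,\quad \|x\|_0\le K.
\end{aligned}
$$

*Proof* Take the threshold $K$. The indicator vector of a cover of size at most $K$ is feasible and has value at most $K$. Conversely, since $\varphi(0)=0$, the support of any feasible point is a cover of size at most $K$. □

The choice $\psi(u)=u^N$, $\varphi(u)=u^M$ gives any fixed positive integer exponents, as in [7]. Taking each of $\psi$ and $\varphi$ to be $u^2$ or $2u-u^2$ gives the four combinations of a convex or nonconvex objective with convex or nonconvex constraints.

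Membership in NP is asserted in [7] without saying how $X$ is presented. Some assumption is necessary. The constraints $p(x)=0$ and $\sin(\pi x_i)=0$, with one extra variable fixed at zero to make the sparsity bound redundant, encode the solvability of a Diophantine equation, which is undecidable [10]. We therefore state the assumption explicitly.

**Theorem 3** *Testing the feasibility of (SCP) is strongly NP-hard. It is strongly NP-complete for each of the following classes of constraints:*

- *(a) systems of linear inequalities;*
- *(b) any class containing (a) for which it is in NP to decide, given $X$ and $S\subseteq\{1,\dots,n\}$, whether $X_S=\{x\in X: x_i=0\text{ for }i\notin S\}$ is nonempty;*
- *(c) the systems in (P2), for any fixed $\varphi$ as in Theorem 2.*

*Proof* Each of (P1) and (P2) is feasible exactly when $G$ has a cover of size at most $K$. This proves all the hardness claims, and also membership in NP for (c). For (b), a certificate consists of a set $S$ with $|S|\le K$ and a certificate that $X_S\ne\emptyset$. Class (a) satisfies the condition in (b), because the feasibility of a rational linear system can be decided in polynomial time [9]. □

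For equations we add slack variables in pairs that sum to one, a standard device (compare [6]).

**Theorem 4** *Problem (SLS) is strongly NP-hard, even if $b=\mathbf 1$ and all entries of $A$ lie in $\{0,1,-1\}$.*

*Proof* Given $G$ and $K$, take the threshold $K+|E|$ in

$$
\begin{aligned}
\text{(P3)}\quad \min\ & \|(x,y,z)\|_0\\
\text{s.t. }& x_i+x_j-y_e=1,\quad e=ij\in E,\\
& y_e+z_e=1,\quad e\in E,\\
& x,y,z\ge0.
\end{aligned}
$$

If $x$ is the indicator vector of a cover of size at most $K$, the equations give $(y_e,z_e)=(0,1)$ or $(1,0)$ for each edge. This is a feasible point of value at most $K+|E|$.

Conversely, take a feasible point of value at most $K+|E|$. Each pair $(y_e,z_e)$ has a nonzero entry, so $\|x\|_0\le K$. Since $x_i+x_j=1+y_e\ge1$ on every edge, the support of $x$ is a cover. □

In [7], the sparse optimization problem is the class made up of sparsity constraint problems and sparse solution problems. Any one of Theorems 1, 2 and 4 thus yields the following.

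**Theorem 5** *The sparse optimization problem is strongly NP-hard.*

For (RP) we use the classical quadratic description of binary vectors; see Raghavachari [14].

**Theorem 6** *Problem (RP) is strongly NP-hard, even if $f$ is linear, the constraints $h_i(x)\le0$ are linear and define a polytope, and $g$ is a separable convex quadratic.*

*Proof* Given $G$ and $K$, take the threshold $K$ in

$$
\begin{aligned}
\text{(P4)}\quad \min\ & \sum_{i=1}^n x_i\\
\text{s.t. }& x_i+x_j\ge1,\quad ij\in E,\\
& x\in[0,1]^n,\\
& g(x)=\sum_{i=1}^n(x_i^2-x_i)\ge0.
\end{aligned}
$$

The function $u^2-u$ is convex, vanishes at $0$ and $1$, and is negative between them. So the feasible points are exactly the indicator vectors of covers, and the objective is the size of the cover. □

## 3 Conclusions

The support of any solution of the edge inequalities $x_i+x_j\ge1$ is a vertex cover, and every vertex cover is such a support. This fact alone transfers the hardness of vertex cover to (SCLP), with no counting, no case analysis and no proof that solutions are binary. Variants of the same inequalities give the other hardness theorems of [7]. For (SLS) the classical reduction is about as short as ours, and the gain there lies only in the more elementary starting problem. The NP-completeness of feasibility testing needs an assumption on the constraints, which holds in particular when they are linear.
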